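# Minimax Rates for Lagged Covariate Effects in Matrix Autoregression: Finer Grids Help at the First Lag and Hurt at Later Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matrix autoregression with auxiliary covariates (MARAC) of Sun, Shang and Chen attaches a smooth coefficient surface to every lag of every covariate. On a fixed grid, $T$ frames determine these surfaces at rate $\sqrt T$. We find what becomes of this rate as the grid is refined. We assume Gaussian data, uniformly stable dynamics, well-conditioned covariances, a grid with both sides of order $n$, and a Sobolev-type kernel of order $\alpha>1$. With at least two autoregressive lags, the minimax mean squared error at every covariate lag after the first has order
$$\min\{n/T,\;T^{-2\alpha/(2\alpha+1)}\}+\min\{(n/T)^2,\;1\}.$$
This rate is nondecreasing in $n$, and uniformly consistent estimation is possible exactly when $n=o(T)$. With one autoregressive lag, we prove the same rate for $n\le T^{(\alpha+1)/(2\alpha+1)}$. At the first covariate lag the rate is instead $\min\{1/T,(Tn^2)^{-\alpha/(\alpha+1)}\}$, provided $T\gtrsim\log^2 n$. The results cover Matérn kernels and the Lebedev kernel on a latitude–longitude grid.

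**Keywords:** Matrix Autoregression, Minimax Lower Bound, Reproducing Kernel Hilbert Space, Local Projection

## 1 Introduction

Geophysical fields are recorded on increasingly fine grids, while the indices that drive them remain low-dimensional. Sun et al. [2023] study one such field, the global total electron content, using 576 training frames on a $181\times361$ grid. Their MARAC$(P,Q)$ model for matrices $X_t\in\mathbb R^{M\times N}$ and covariates $z_t\in\mathbb R^D$ is
$$X_t=\sum_{p=1}^PA_pX_{t-p}B_p^\top+\sum_{q=1}^Q\sum_{d=1}^DG_{q,d}\,z_{t-q,d}+E_t. \tag{1}$$
Each $G_{q,d}$ holds the grid values of a function in a reproducing kernel Hilbert space (RKHS). These surfaces show where, and with what delay, a covariate acts.

Sun et al. obtain the rate $\sqrt T$ for their penalized likelihood estimator on a fixed grid. They ask how it should be tuned when the resolution grows. Their journal version adds error bounds for that estimator under growing dimension. We ask what any estimator can achieve.

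It is natural to expect the usual two-dimensional smoothing rate with sample size $TMN$. That is correct at the first lag. At the second lag, however, the response of $X_t$ to $z_{t-2,d}$ is $G_{2,d}+A_1G_{1,d}B_1^\top$. In the worst case the covariates reveal only this sum. Its two terms must then be separated by watching how the *noise* propagates, which does not become easier on a finer grid.

Three lines of work are related. The first concerns the matrix autoregression of Chen et al. [2021]. Xu et al. [2026] give high-dimensional rates for its regularized estimators, and Hecq et al. [2026] develop impulse response inference in fixed dimension. Zheng and Cheng [2021] give lower bounds for linearly restricted vector autoregressions. These results do not concern covariate surfaces.

The second is the high-dimensional partially linear model. For independent data, Yu et al. [2019] show that a sparse linear part can slow the estimation of a smooth component. In (1), the smoothing exponent itself changes, from that of two dimensions to that of one.

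The third concerns linear functionals of high-dimensional parameters. Ren et al. [2015] and Cai and Guo [2017] obtain second-order lower bounds by hiding a sparse confounder, and Zhang and Zhang [2014] obtain upper bounds by debiasing. We borrow both ideas. The difficulty here is that the design cannot be chosen freely, because it is generated by the same Kronecker-structured dynamics that we perturb. To our knowledge, no minimax lower bound for the surfaces in (1) has been published. Ours are matched up to constants, apart from one range of $n$ when $P=1$.

Section 2 states the assumptions and Section 3 constructs an estimator. Section 4 gives the results, Section 5 specializes them to the global grid, and Section 6 concludes. Proofs are in the appendices.

## 2 Model

### 2.1 Notation

Write $n=\sqrt{MN}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. On vectors and tuples of matrices, $\|\cdot\|$ is the Euclidean norm. The grid is $\{(i/M,j/N):1\le i\le M,\ 1\le j\le N\}$.

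For an RKHS $\mathcal H_K$ on $[0,1]^2$, let $\|G\|_K$ be the least norm of a function with grid values $G$. The set $\mathbb G=\{G:\|G\|_K\le1\}$ is compact and convex.

We fix $P,Q,D\ge1$, $\rho\in(0,1)$, $\alpha>1$ and $\kappa\ge1$. The positive constants $c,C,n_0$, and those implicit in $\asymp$, depend only on these. Throughout, $\kappa^{-1}\le M/N\le\kappa$ and $n\ge n_0$.

### 2.2 Assumptions and Minimax Risk

We observe $(X_t,z_t)_{t=1}^T$ from the stationary solution of (1). The errors $\mathrm{vec}(E_t)$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=\Sigma_c\otimes\Sigma_r$ unknown. The parameter set $\Theta$ is defined by
$$\sum_{p}\|A_p\|\|B_p\|\le\rho,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad G_{q,d}\in\mathbb G .$$
The loss and minimax risk at lag $q$ are
$$L_q=\frac1{n^2}\sum_d\|\widehat G_{q,d}-G_{q,d}\|_F^2,\qquad \mathcal R_q=\inf_{\widehat G}\sup_\Theta\mathbb EL_q .$$
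The next two assumptions are in force throughout.

**Assumption 2.2.1 (Covariates).** *The process $z_t$ is centered, stationary, Gaussian and independent of the errors. The covariance matrix of every finite stretch $(z_1,\dots,z_m)$ has eigenvalues in $[\kappa^{-1},\kappa]$.*

This holds, for some $\kappa$, for any stable Gaussian vector autoregression with nonsingular innovations.

**Assumption 2.2.2 (Kernel of order $\alpha$).**

*(i) For each integer $1\le k<n$ there are subspaces $U_k\subset\mathbb R^M$ and $V_k\subset\mathbb R^N$ of dimension at most $\kappa k$ with the following property. If $\Pi_k$ is the orthogonal projection onto $\mathrm{span}\{uv^\top:u\in U_k,v\in V_k\}$, then every $G\in\mathbb G$ satisfies*
$$\|G\|_F\le\kappa n,\qquad\|G-\Pi_kG\|_F\le\kappa nk^{-\alpha}.$$

*(ii) Every smooth $g$ supported in $[1/4,3/4]^2$ satisfies $\|g\|_{\mathcal H_K}\le\kappa\|g\|_{H^\alpha(\mathbb R^2)}$.*

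For $k\ge n$, we take $U_k$ and $V_k$ to be the whole spaces.

**Proposition 2.2.3.** *Assumption 2.2.2 holds, with a constant independent of $n$, if $\mathcal H_K$ is $H^\alpha([0,1]^2)$ with an equivalent norm, as for the Matérn kernel of smoothness $\alpha-1$. It also holds with $\alpha=3/2$ for the Lebedev kernel, where $(x,y)\in[0,1]^2$ denotes colatitude $\pi x$ and longitude $2\pi y$.*

The proof is in Appendix A.

## 3 Model Estimation

The estimator below is designed to show that the lower bounds are sharp. We make no claim that it is fast to compute.

### 3.1 Distributed-Lag Regression

Let $\Phi_p$ be the map $X\mapsto A_pXB_p^\top$. Put $\Psi_0=I$ and $\Psi_j=\sum_{p\le\min(j,P)}\Phi_p\Psi_{j-p}$. Induction gives $\|\Psi_j\|\le\rho^{j/P}$, and
$$X_t=Y_t+\sum_{j\ge1}\sum_dH_{j,d}z_{t-j,d},\qquad Y_t=\sum_{j\ge0}\Psi_jE_{t-j},\qquad H_{j,d}=\sum_{q\le\min(j,Q)}\Psi_{j-q}G_{q,d}. \tag{2}$$
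The process $Y_t$ is a matrix autoregression independent of $z$.

Let $J=\lceil C_0\log(nT)\rceil$ for a large constant $C_0$. Regress $X_t$ entrywise on $z_{t-1},\dots,z_{t-J}$ by least squares over $J<t\le T$. Call the coefficients $\widehat H_{j,d}$ and the residuals $\widehat Y_t$.

### 3.2 Debiased Local Projection

To recover $G_{q,d}$ from (2), we need the action of $\Psi_j$ on smooth matrices. We estimate it by local projection [Jordà, 2005] with one extra lag [Montiel Olea and Plagborg-Møller, 2021]. The extra lag makes the debiasing direction exactly low-rank. We fit that direction by a quadratic criterion, as in Chernozhukov et al. [2022].

A *window* is a tuple $b=(b_l)_{-Q\le l\le P}$ of $M\times N$ matrices. Let $[W]_l$ be the window with $W$ in position $l$ and zeros elsewhere. Let $\Gamma$ be the covariance operator of the window $y_t=(Y_{t-l})_l$. Let $\widehat\Gamma$ be the average of $\hat y_t\hat y_t^\top$ over all complete windows $\hat y_t=(\widehat Y_{t-l})_l$.

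Put $r=P^Q$. Let $\mathcal C$ be the set of windows that vanish at $l<0$ and whose blocks have rank at most $r$ and Frobenius norm at most $r+\kappa$. For $1\le j<Q$ and rank-one matrices $W,W'$ of unit norm, define
$$\hat\theta\in\arg\min_{b\in\mathcal C}\Big\{\tfrac12\langle b,\widehat\Gamma b\rangle-\langle b,\widehat\Gamma[W]_{-j}\rangle\Big\},\qquad \hat m\in\arg\min_{b\in\mathcal C}\Big\{\tfrac12\langle b,\widehat\Gamma b\rangle-\langle b,[W']_0\rangle\Big\},$$
$$\hat\psi_j(W,W')=\langle\hat\theta,[W']_0\rangle+\langle\hat m,\widehat\Gamma([W]_{-j}-\hat\theta)\rangle. \tag{3}$$
This estimates $\langle W,\Psi_jW'\rangle$.

Fix a truncation level $k$ and write $\Pi=\Pi_k$. Let $\mathcal W$ consist of the matrices $uv^\top$ with $u,v$ in fixed finite $1/8$-nets of the unit spheres of $U_k,V_k$. Let $\mathcal K$ consist of the maps $X\mapsto\Pi\sum_{i\le r}A_i'(\Pi X)B_i'^\top$ of operator norm at most one. This set is compact, because Kronecker rank is the rank of a rearranged matrix. Choose
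$$\widehat\Psi_j\in\arg\min_{\Lambda\in\mathcal K}\ \max_{W,W'\in\mathcal W}\big|\langle W,\Lambda W'\rangle-\hat\psi_j(W,W')\big|,$$
and define recursively
$$\widetilde G_{q,d}=\Pi\widehat H_{q,d}-\sum_{j=1}^{q-1}\widehat\Psi_j\widetilde G_{q-j,d}. \tag{4}$$
The estimator $\widehat G_{q,d}$ is the Euclidean projection of $\widetilde G_{q,d}$ onto $\mathbb G$. Every criterion is continuous on a compact set, so measurable minimizers exist.

## 4 Theoretical Analysis

### 4.1 Two Lower Bounds

Both constructions have the form $X_t=Gz_{t-q+1,1}+Y_t$, with $G$ known and $\Sigma=I$. They describe a covariate with a purely transient effect, observed in autoregressive noise. This is the common factor case of Hendry and Mizon [1978].

**Proposition 4.1.1.** *Let $2\le q\le Q$ and $T\ge1$. For each integer $1\le s\le N$ there is an orthogonal projection $B$ of rank $s$ such that every estimator satisfies*
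$$\sup\mathbb EL_q\ge c\min\Big\{\frac n{Ts},\ (Ts)^{-2\alpha/(2\alpha+1)}\Big\}.$$
*The supremum is over the points of $\Theta$ with $B_1=B$, $\|A_1-\frac\rho2I\|\le\rho/4$, $\Sigma=I$, and $A_p=0$ for $p\ge2$.*

The exponent is one-dimensional because uncertainty about $A_1$ perturbs the surface by an unknown function of the row coordinate, multiplied by a fixed column profile.

**Proposition 4.1.2.** *Let $P\ge2$, $2\le q\le Q$ and $T\ge1$. There are finite sets $\Theta_0,\Theta_1\subset\Theta$ and a matrix $G^*$ with $\|G^*\|_F/n\ge c\min\{n/T,1\}$ such that:*

*(i) on $\Theta_0$ the last nonzero covariate lag is $q-1$, while on $\Theta_1$ it is $q$ and $G_{q,1}=G^*$;*

*(ii) every test between $\Theta_0$ and $\Theta_1$ errs with probability at least $1/4$ at some point of their union.*

Both propositions are proved in Appendix B.

### 4.2 Minimax Rates

**Proposition 4.2.1.** *Let $T\ge C\log^2n$ and $1\le k\le\lceil n\rceil$. Uniformly over $\Theta$, the estimator of Section 3 satisfies*
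$$\mathbb EL_1\le C\Big(\frac{k^2}{Tn^2}+k^{-2\alpha}1_{\{k<n\}}\Big).$$
*If also $n\le T$, then for $2\le q\le Q$,*
$$\mathbb EL_q\le C\Big(\frac kT+k^{-2\alpha}1_{\{k<n\}}+\frac{n^2}{T^2}\Big).$$

The proof is in Appendix C. Combining these bounds gives the main result, proved in Appendix D.

**Theorem 4.2.2 (Minimax Rates by Lag).** *Under the conditions of Section 2:*

*(a) If $T\ge C\log^2n$, then $\mathcal R_1\asymp\min\{1/T,\ (Tn^2)^{-\alpha/(\alpha+1)}\}$.*

*(b) If $P\ge2$ and $2\le q\le Q$, then for all $T\ge1$,*
$$\mathcal R_q\asymp\min\Big\{\frac nT,\ T^{-2\alpha/(2\alpha+1)}\Big\}+\min\Big\{\frac{n^2}{T^2},\ 1\Big\}. \tag{5}$$

*(c) If $P=1$ and $2\le q\le Q$, the upper bound in (5) holds, and the lower bound holds with the first term alone. In particular, (5) holds for $n\le T^{(\alpha+1)/(2\alpha+1)}$.*

For every $P$ and $q\ge2$, we obtain $T\mathcal R_q\ge c\min\{n,T^{1/(2\alpha+1)}\}$. Thus no penalty weight, kernel truncation or change of estimator can make the $\sqrt T$ rate of Sun et al. uniform over $\Theta$ as the grid grows. For $P\ge2$, we have $\mathcal R_q\to0$ if and only if $n/T\to0$.

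Proposition 4.1.2 also limits lag selection. Suppose $P\ge2$ and $n/T$ stays bounded away from zero. Then no criterion selects the covariate order uniformly consistently, even over models whose last surface has root mean square above a sufficiently small fixed constant.

The growth of (5) with $n$ is driven by low-rank $B_p$, but the gap between lags is not. Take $s=N$ in Proposition 4.1.1, so that $B_1=I$ and $A_1$ has condition number at most three. For $T\le n^{2\alpha}$, the lower bound still exceeds the rate in (a) by a factor of order $(n^{2\alpha}/T)^{\alpha/((\alpha+1)(2\alpha+1))}$.

## 5 Application: The Global Grid

Sun et al. use the Lebedev kernel, for which $\alpha=3/2$. For $P\ge2$ and $q\ge2$, Theorem 4.2.2 gives four regimes.

| Grid side | $n\le T^{1/4}$ | $T^{1/4}\le n\le T^{5/8}$ | $T^{5/8}\le n\le T$ | $n\ge T$ |
|---|---|---|---|---|
| Order of $\mathcal R_q$ | $n/T$ | $T^{-3/4}$ | $(n/T)^2$ | $1$ |

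Their data have $n\approx256$ and $T=576$, which suggests the scaling $n\asymp T$. Under that scaling $\mathcal R_1\asymp T^{-9/5}$, whereas $\mathcal R_2\asymp1$. These are worst-case rates, and they do not assess a particular fitted model.

## 6 Conclusion

The first covariate surface in MARAC benefits from spatial resolution as in ordinary smoothing. The later surfaces are confounded with the dynamics, and for $P\ge2$ formula (5) gives the resulting minimax rate at every sample size.

Three questions remain open. Our bounds do not match when $P=1$ and $n\gg T^{(\alpha+1)/(2\alpha+1)}$. We have no matching upper bound for well-conditioned $A_p$ and $B_p$. We also do not know whether penalized likelihood, or any polynomial-time method, attains (5).

## A Proof of Proposition 2.2.3

Let $g\in H^\alpha(\mathbb R^2)$ and let $O$ be a disc of radius $h$. The Bramble–Hilbert lemma [Dupont and Scott, 1980], Sobolev embedding and scaling give a polynomial $\pi_O$ of degree less than $\alpha$ with
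$$\sup_O|g-\pi_O|^2\le Ch^{2\alpha-2}|g|_O^2. \tag{6}$$
Here $|g|_O$ is the Sobolev–Slobodeckij seminorm of order $\alpha$. Over a family of discs with bounded overlap, $\sum_O|g|_O^2\le C\|g\|_{H^\alpha}^2$.

Both kernels are bounded, so $\|G\|_F\le Cn$ on $\mathbb G$. We may therefore assume that $k$ exceeds a large constant.

*The square.* Condition (ii) is immediate. For (i), extend $g$ to $\mathbb R^2$ and cut $[0,1]^2$ into $k^2$ equal squares. Each holds $O(n^2/k^2)$ grid points. By (6), piecewise polynomial approximation has total squared error $O(n^2k^{-2\alpha})$. Take $U_k$ and $V_k$ to be the piecewise polynomials of degree less than $\alpha$ on $k$ equal intervals.

*The sphere.* The Lebedev kernel has eigenvalues of order $(1+l)^{-3}$ on spherical harmonics of degree $l$ [Sun et al., 2023, eq. (47)]. Its RKHS is therefore $H^{3/2}(\mathbb S^2)$. Condition (ii) follows because the coordinates are smooth away from the poles.

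For (i), treat each hemisphere separately. Map it onto the unit disc, taking the radius proportional to the distance from the pole. Then $g$ extends to a function with bounded $H^{3/2}(\mathbb R^2)$ norm. Grid rows become equally spaced circles and grid columns become rays. It suffices to approximate $G$ once by a matrix with columns in $U_k$ and once by a matrix with rows in $V_k$, since $\|G-\Pi_kG\|_F$ is at most the sum of the two errors.

Let $U_k$ consist of the vectors that are affine in the radius between consecutive radii $(i/k)^{3/2}$. The $i$th annulus has width $h_i\asymp i^{1/2}k^{-3/2}$. If it contains at most one row, it is reproduced exactly. Otherwise it contains $O(nh_i)$ rows, and we cut it into $i$ equal sectors. Each sector holds $O(n^2h_i/i)$ grid points and lies in a disc $O$ of radius $O(h_i)$. These discs have bounded overlap. By (6), a sector contributes squared error at most
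$$Cn^2h_i^2i^{-1}|g|_O^2\le Cn^2k^{-3}|g|_O^2.$$

Let $V_k$ consist of the vectors that lie in $\mathrm{span}\{1,\cos,\sin\}$ on each of $k$ equal arcs. Cut the punctured disc along these $k$ rays and along the circles of radii $e^{-i/k}$, $i\ge0$. Each cell holds $O(n^2/k^2)$ grid points and lies in a disc of radius $O(e^{-i/k}/k)$. These discs also have bounded overlap. A cell again contributes at most $Cn^2k^{-3}|g|_O^2$. A row at the pole is constant and is reproduced exactly. Summing over cells proves (i). □

## B Proofs of the Lower Bounds

### B.1 Preliminaries

Fix a smooth $f$ supported in $(0,1)$, with $0\le f\le1$ and $f=1$ on $[1/3,2/3]$. For $1\le i\le k\le\min(M,N)/12$, put $f_{k,i}(x)=f(2k(x-1/4)-i+1)$. For fixed $k$, these functions have disjoint supports in $[1/4,3/4]$.

Their evaluations on the row and column grids have squared norm of order $n/k$. Let $u_{k,i}\in\mathbb R^M$ and $v_{k,i}\in\mathbb R^N$ be the normalized evaluations. For coefficients bounded by one,
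$$\Big\|\sum_i\tau_iu_{k,i}v_{1,1}^\top\Big\|_K\le\frac{Ck^{\alpha+1/2}}n,\qquad\Big\|\sum_{i,j}\tau_{ij}u_{k,i}v_{k,j}^\top\Big\|_K\le\frac{Ck^{\alpha+1}}n. \tag{7}$$
Indeed, the underlying functions have amplitudes $O(\sqrt k/n)$ and $O(k/n)$, and each derivative costs a factor $O(k)$. Interpolation between integer Sobolev norms and Assumption 2.2.2(ii) give (7).

Put $u=u_{2,1}$, $u'=u_{2,2}$ and $v=v_{1,1}$. By (7), we can fix $c_0>0$ so that $G^\circ=c_0n\,uv^\top$ and $c_0n\,u'v^\top$ both have $K$-norm at most $1/2$. Take $\Sigma=I$ and
$$G_{q-1,1}=G^\circ,\qquad G_{q,1}=-A_1G^\circ B_1^\top, \tag{8}$$
with all other surfaces zero. If $A_pG^\circ B_p^\top=0$ for $p\ge2$, substitution in (1) shows that $X_t=G^\circ z_{t-q+1,1}+Y_t$. Reveal the entire path of $z$, which can only help the statistician. The experiment is then equivalent to observing $Y_1,\dots,Y_T$.

We use Assouad's lemma in the following form [Tsybakov, 2009, Theorem 2.12]. Suppose the target is $G_\tau=G_0+\eta\sum_{i\le m}\tau_iW_i$, with orthonormal $W_i$ and $\tau\in\{0,1\}^m$. If the laws at neighboring $\tau$ have Kullback–Leibler (KL) divergence at most $1/2$, then every estimator satisfies
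$$\max_\tau\mathbb E\|\widehat G-G_\tau\|_F^2\ge m\eta^2/16. \tag{9}$$

### B.2 Proof of Proposition 4.1.1

Let $B$ project onto an $s$-dimensional space containing $v$. Set
$$k=\big\lfloor\min\{M/12,\,N/12,\,(Ts)^{1/(2\alpha+1)}\}\big\rfloor,\qquad\delta^2=\frac{c_1}{Ts},\qquad A_1=\frac\rho2I+\delta\sum_{i\le k}\tau_iu_{k,i}u^\top .$$
Then $\|A_1-\frac\rho2I\|\le\delta\sqrt k\le\sqrt{c_1}$. By (8),
$$G_{q,1}=-\frac\rho2G^\circ-c_0n\delta\sum_i\tau_iu_{k,i}v^\top .$$
By (7), its $K$-norm is at most $1/2+C\sqrt{c_1}$. All these points are therefore admissible when $c_1$ is small.

Let $\Phi,\Phi'$ be the transition matrices at neighboring $\tau$. Then $\|\Phi-\Phi'\|_F^2=s\delta^2$. The stationary covariance $S=\sum_j\Phi^j(\Phi^j)^\top$ satisfies $I\preceq S\preceq CI$, and so does its counterpart $S'$. Telescoping gives
$$\|S-S'\|_F\le\sum_{j\ge1}2j\rho^{2j-1}\|\Phi-\Phi'\|_F\le C\sqrt s\,\delta .$$
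The symmetrized divergence of the initial laws is $\frac12\mathrm{tr}[S^{-1}(S-S')S'^{-1}(S-S')]$, which is at most $\frac12\|S-S'\|_F^2$. By the chain rule,
$$\mathrm{KL}\le\tfrac12\|S-S'\|_F^2+\tfrac12(T-1)\|S\|\,\|\Phi-\Phi'\|_F^2\le Cc_1 .$$
For small $c_1$, (9) gives $\max_\tau\mathbb EL_q\ge ck/(Ts)$, as claimed. □

### B.3 Proof of Proposition 4.1.2

*Step 1: the two priors.* Let $m=\min\{\lfloor M/2\rfloor,N-1\}$. Draw unit vectors $a_1,a_2\in\mathbb R^M$ and $b\in v^\perp$ independently. Each has i.i.d. uniform coordinates $\pm m^{-1/2}$ in a fixed orthonormal system of size $m$. The systems for $a_1$ and $a_2$ are mutually orthogonal. Put
$$\varepsilon^2=c_2\min\{n/T,1\},\qquad\beta=\varepsilon^2/(1+\varepsilon^2).$$
Let $A_p=0$ for $p>2$, and choose the remaining coefficients as follows.

| | $A_1$ | $B_1$ | $A_2$ | $B_2$ |
|---|---|---|---|---|
| $\Theta_0$ | $\varepsilon ua_1^\top$ | $vb^\top$ | $\varepsilon u'a_1^\top$ | $vb^\top$ |
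| $\Theta_1$ | $\beta u'u^\top$ | $vv^\top$ | $\varepsilon ua_1^\top+\sqrt\beta\,u'a_2^\top$ | $vb^\top$ |

For small $c_2$, both satisfy $\sum_p\|A_p\|\|B_p\|\le2\varepsilon\le\rho$. Since $G^\circ b=0$, the reduction (8) applies. It gives $G_{q,1}=0$ on $\Theta_0$ and $G_{q,1}=G^*:=-c_0n\beta\,u'v^\top$ on $\Theta_1$. This proves (i).

*Step 2: a common marginal law.* Write
$$\zeta_t=u^\top Y_tv,\qquad\zeta'_t=u'^\top Y_tv,\qquad Y_t^\perp=Y_t(I-vv^\top),\qquad\xi_{i,t}=a_i^\top Y_t^\perp b .$$
Every $\Phi_p$ has range in $\mathrm{span}\{uv^\top,u'v^\top\}$. Hence $Y^\perp_t$ is standard Gaussian white noise on its subspace. The part of $Y_tv$ orthogonal to $u$ and $u'$ is white noise independent of all the variables above, and we discard it.

With $e_t=u^\top E_tv$ and $e_t'=u'^\top E_tv$, the dynamics are
$$\begin{aligned}\Theta_0:&\quad\zeta_t=\varepsilon\xi_{1,t-1}+e_t,&&\zeta_t'=\varepsilon\xi_{1,t-2}+e_t',\\ \Theta_1:&\quad\zeta_t=\varepsilon\xi_{1,t-2}+e_t,&&\zeta'_t=\beta\zeta_{t-1}+\sqrt\beta\,\xi_{2,t-2}+e_t'.\end{aligned}$$
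In both cases the pairs $(\zeta_{t-1},\zeta'_t)$ are i.i.d. centered Gaussian, with variances $1+\varepsilon^2$ and covariance $\varepsilon^2$. For $\Theta_1$, this follows from $\beta(1+\varepsilon^2)=\varepsilon^2$ and $\beta^2(1+\varepsilon^2)+\beta=\varepsilon^2$.

Thus $\zeta=(\zeta_t,\zeta_t')_{t=1}^T$ has the same law $\mathcal N(0,V)$ throughout $\Theta_0\cup\Theta_1$, and $V\succeq I$. Let $\mathbb Q$ be the law under which $\zeta$ and $(Y_t^\perp)_{t=1}^T$ keep their marginal laws but are independent.

*Step 3: both mixtures are close to $\mathbb Q$.* Fix either prior. Let $F_i=\mathrm{Cov}(\zeta,(\xi_{i,t})_{t=1}^T)$. The displayed dynamics show that $F_i$ does not depend on $(a_1,a_2,b)$ and that $\|F_i\|\le2\varepsilon$. The cross-covariance of $V^{-1/2}\zeta$ with $(Y_t^\perp)_{t=1}^T$ is
$$R=\sum_{i=1}^2(V^{-1/2}F_i)\otimes\mathrm{vec}(a_ib^\top)^\top .$$

For symmetric $\Delta,\widetilde\Delta$ of norm less than one, consider the likelihood ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\widetilde\Delta)$ with respect to $\mathcal N(0,I)$. A Gaussian integral shows that their inner product is $\det(I-\Delta\widetilde\Delta)^{-1/2}$. Apply this with off-diagonal blocks $R$ and $\widetilde R$, where a tilde denotes an independent draw from the prior. The mixture $\overline{\mathbb P}$ then satisfies
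$$1+\chi^2(\overline{\mathbb P},\mathbb Q)=\mathbb E\det(I_{2T}-R\widetilde R^\top)^{-1}.$$

Put $s_i=a_i^\top\tilde a_i$ for $i=1,2$, and $s_3=b^\top\tilde b$. Cross terms vanish by orthogonality, so
$$R\widetilde R^\top=\sum_{i=1}^2s_is_3\,V^{-1/2}F_iF_i^\top V^{-1/2}.$$
This matrix is symmetric, and its norm is at most $4\varepsilon^2(s_1^2+s_2^2+s_3^2)\le1/2$. The $s_i$ are independent averages of $m$ random signs, so $\mathbb Ee^{xs_i^2}\le(1-2x/m)^{-1/2}$ for $0\le x<m/2$. Since $(1-x)^{-1}\le e^{2|x|}$ for $|x|\le1/2$,
$$1+\chi^2\le\mathbb E\exp\{16T\varepsilon^2(s_1^2+s_2^2+s_3^2)\}\le(1-32T\varepsilon^2/m)^{-3/2}\le5/4 .$$
The last inequality holds for small $c_2$, because $T\varepsilon^2\le c_2n$ and $m\asymp n$.

Each mixture is therefore within total variation $1/4$ of $\mathbb Q$, so the two are within $1/2$ of each other. The two average error probabilities of any test sum to at least $1/2$. This proves (ii). □

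## C Proof of Proposition 4.2.1

The operator $I-\sum_pe^{\mathrm ip\lambda}\Phi_p$ has singular values in $[1-\rho,1+\rho]$ for every real $\lambda$. Hence the spectral density of $Y_t$, and the covariance of every finite stretch, have eigenvalues in $[c,C]$. In particular, $cI\preceq\Gamma\preceq CI$.

For $\xi\sim\mathcal N(0,S)$, Lemma 1 of Laurent and Massart [2000] gives
$$\mathbb P\Big(\big|\|\xi\|^2-\mathrm{tr}S\big|>2\sqrt{x\|S\|\,\mathrm{tr}S}+2x\|S\|\Big)\le2e^{-x}. \tag{10}$$
The hypothesis $T\ge C\log^2n$ allows us to assume that $T/J^2$ exceeds any given constant.

*Step 1: the regression.* Let $Z$ be the $(T-J)\times DJ$ design matrix. Let $\Xi_t=\sum_{j>J}\sum_dH_{j,d}z_{t-j,d}$ be the omitted tail. Define the $z$-measurable event
$$\mathcal E=\Big\{Z^\top Z\succeq\frac{T-J}{2\kappa}I,\quad\sum_{t=1}^T\|\Xi_t\|_F^2\le1\Big\}.$$
For a unit vector $w$, the covariance of $Zw$ has norm at most $\kappa J$ and trace between $(T-J)/\kappa$ and $\kappa T$. Apply (10) with $x=cT/J$ on a $1/4$-net. The first condition fails with probability at most $2\cdot9^{DJ}e^{-cT/J}\le(nT)^{-2}$.

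Since $\|H_{j,d}\|_F\le Cn\rho^{j/P}$, Markov's inequality gives the same bound for the second condition when $C_0$ is large. The loss is bounded, so $\mathcal E^c$ contributes $O((nT)^{-2})$ to the risk. From now on we condition on a path $z\in\mathcal E$.

We have $\widehat H_{q,d}-H_{q,d}=\sum_tw_t(Y_t+\Xi_t)$, with fixed weights satisfying $\sum_tw_t^2\le C/T$. The projection $\Pi$ has rank $O(k^2)$, so
$$\mathbb E\|\Pi(\widehat H_{q,d}-H_{q,d})\|_F^2\le Ck^2/T. \tag{11}$$
Now $H_{1,d}=G_{1,d}$, and projection onto $\mathbb G$ cannot increase the error. Together with Assumption 2.2.2(i), this proves the bound on $L_1$. For the remaining steps, assume $n\le T$.

*Step 2: concentration.* Put $\Delta=\widehat\Gamma-\Gamma$. We claim that for fixed windows $a,b$ of norm at most one and $x\ge1$,
$$\mathbb P\big(|\langle a,\Delta b\rangle|>C(\sqrt{x/T}+x/T)\big)\le Ce^{-x}. \tag{12}$$
By polarization we may take $a=b$. Let $T'\asymp T$ be the number of complete windows. Then $T'\langle a,\widehat\Gamma a\rangle=\|\xi+\mu\|^2$. Here $\mu$ comes from the tail $\Xi$, is deterministic, and has norm at most $C$. The random part is
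$$\xi=\sum_lO_l(I-P_Z)\big(\langle a_l,Y_t\rangle\big)_{J<t\le T},$$
where $P_Z$ projects onto the columns of $Z$ and each $O_l$ selects $T'$ consecutive coordinates.

Omitting $P_Z$ gives a Gaussian vector whose covariance has trace $T'\langle a,\Gamma a\rangle$. The covariances with and without $P_Z$ have bounded norm and differ by a matrix of rank $O(J)$. Their traces therefore differ by $O(J)=O(\sqrt T)$. Now (12) follows from (10) and the Gaussian tail bound for $\langle\xi,\mu\rangle$.

The supremum of a four-linear form over unit spheres is at most twice its maximum over $1/8$-nets. Such nets can be chosen with at most $17^{\dim}$ points. Define
$$\omega=\max_{l,l'}\ \sup_{W,W'}\big|\langle[W]_l,\Delta[W']_{l'}\rangle\big|,$$
where the supremum is over *all* rank-one matrices of unit norm. A union bound in (12) and integration of the tail give $\mathbb E\omega^4\le C(n/T)^2$. Taking singular value decompositions blockwise gives
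$$|\langle a,\Delta b\rangle|\le C\omega\|a\|\|b\|\quad\text{whenever all blocks of $a$ and $b$ have rank at most }2r. \tag{13}$$

*Step 3: the population targets have low rank.* Iterating the autoregression yields
$$Y_{t+j}=\sum_{i<j}\Psi_iE_{t+j-i}+\sum_{l=0}^{P-1}\Lambda_{j,l}Y_{t-l},\qquad\Lambda_{j,0}=\Psi_j .$$
Each $\Lambda_{j,l}$ is a sum of at most $P^j\le r$ products of the $\Phi_p$; compare Proposition 1 of Hecq et al. [2026]. In particular, $\Pi\Psi_j\Pi\in\mathcal K$.

Let $W''=\Sigma_r^{-1}W'\Sigma_c^{-1}$, which has rank one and norm at most $\kappa$. With $*$ denoting the adjoint, set
$$\theta=\sum_{l=0}^{P-1}[\Lambda_{j,l}^*W]_l,\qquad a=[W]_{-j}-\theta,\qquad m=[W'']_0-\sum_{p=1}^P[\Phi_p^*W'']_p .$$
Both $\theta$ and $m$ lie in $\mathcal C$, and $\langle\theta,[W']_0\rangle=\langle W,\Psi_jW'\rangle$. The variable $\langle a,y_t\rangle$ involves only errors after time $t$, while $\langle m,y_t\rangle=\langle W'',E_t\rangle$. Thus every window $b$ vanishing at $l<0$ satisfies
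$$\langle b,\Gamma a\rangle=0,\qquad\langle b,\Gamma m\rangle=\langle b,[W']_0\rangle. \tag{14}$$

*Step 4: the error of (3).* Put $\delta=\hat\theta-\theta$ and $\delta'=\hat m-m$. Optimality and (14) give
$$\tfrac12\langle\delta,\widehat\Gamma\delta\rangle\le\langle\delta,\Delta a\rangle,\qquad\tfrac12\langle\delta',\widehat\Gamma\delta'\rangle\le-\langle\delta',\Delta m\rangle .$$
By (13), $c\|\delta\|^2\le C\omega(\|\delta\|+\|\delta\|^2)$. Since $\mathcal C$ is bounded, $\|\delta\|\le C\min(\omega,1)$. The same bound holds for $\delta'$. Expanding (3) and using (14),
$$\hat\psi_j(W,W')-\langle W,\Psi_jW'\rangle=\langle m,\Delta a\rangle+\langle\delta',\Delta a\rangle-\langle m,\Delta\delta\rangle-\langle\delta',\widehat\Gamma\delta\rangle .$$
By (13) and $\|\Gamma\|\le C$, the last three terms are $O(\omega^2)$, uniformly in $W$ and $W'$.

The windows $a$ and $m$ are bounded, deterministic linear functions of $W$ and $W'$, respectively. So the first term is a four-linear form in the factors of $W$ and $W'$. Restricted to $U_k\times V_k\times U_k\times V_k$, its supremum has second moment $O(k/T)$, by (12) and the net argument. Consequently,
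$$\eta:=\max_{1\le j<Q}\max_{W,W'\in\mathcal W}\big|\hat\psi_j(W,W')-\langle W,\Psi_jW'\rangle\big|\quad\text{satisfies}\quad\mathbb E\eta^2\le C\Big(\frac kT+\frac{n^2}{T^2}\Big). \tag{15}$$

*Step 5: from rank-one matrices to surfaces.* Let $\Omega_j=\widehat\Psi_j-\Pi\Psi_j\Pi$. By the definition of $\widehat\Psi_j$, we have $|\langle W,\Omega_jW'\rangle|\le2\eta$ on $\mathcal W$. Hence $\|\Omega_jW'\|\le4\eta$ for every unit rank-one $W'$ in the range of $\Pi$. The matrix $\Omega_jW'$ has rank at most $2r$, so $\|\Omega_jW'\|_F\le C\eta$.

By Assumption 2.2.2(i), the $i$th singular value of any $G\in\mathbb G$ is at most $Cni^{-\alpha}$. As $\alpha>1$, we get $\|\Pi G\|_*\le\|G\|_*\le Cn$. Summing over the singular value decomposition of $\Pi G$ gives
$$\|\Omega_j\Pi G\|_F\le Cn\eta. \tag{16}$$

Suppress the index $d$. Equations (2) and (4) give
$$\widetilde G_q-\Pi G_q=\Pi(\widehat H_q-H_q)-\sum_{j=1}^{q-1}\Big[\widehat\Psi_j(\widetilde G_{q-j}-\Pi G_{q-j})+\Omega_j\Pi G_{q-j}-\Pi\Psi_j(I-\Pi)G_{q-j}\Big].$$
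Both $\widehat\Psi_j$ and $\Psi_j$ have norm at most one. Induction on $q$, using (11), (15) and (16), yields
$$\mathbb EL_q\le C\Big(\frac{k^2}{Tn^2}+\frac kT+\frac{n^2}{T^2}+k^{-2\alpha}1_{\{k<n\}}\Big).$$
Since $k\le2n$, the first term is absorbed by the second. □

## D Proof of Theorem 4.2.2

*(a)* For the upper bound, apply Proposition 4.2.1 with $k=\lceil\min\{n,(Tn^2)^{1/(2\alpha+2)}\}\rceil$.

For the lower bound, take $A_p=0$, $\Sigma=I$ and
$$k=\big\lfloor\min\{M/12,\,N/12,\,(Tn^2)^{1/(2\alpha+2)}\}\big\rfloor,\qquad G_{1,1}=\sqrt{c_3/T}\,\sum_{i,j\le k}\tau_{ij}u_{k,i}v_{k,j}^\top,$$
with all other surfaces zero. For small $c_3$, (7) gives $G_{1,1}\in\mathbb G$. With the path of $z$ revealed, neighboring laws have divergence at most $\kappa c_3/2\le1/2$. Then (9) gives $\mathcal R_1\ge ck^2/(Tn^2)$, which is the stated rate.

*(b), (c)* If $n>T$, the zero estimator has bounded risk and attains the upper bound in (5). If $n_0\le n\le T$, then $T\ge C\log^2n$, and we apply Proposition 4.2.1 with $k=\lceil\min\{n,T^{1/(2\alpha+1)}\}\rceil$.

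For every $P\ge1$, Proposition 4.1.1 with $s=1$ gives the first term of (5) as a lower bound.

For $P\ge2$, turn any estimator into a test by choosing whichever of $0$ and $G^*$ is closer to $\widehat G_{q,1}$. Proposition 4.1.2 gives
$$\mathcal R_q\ge\frac14\cdot\frac{\|G^*\|_F^2}{4n^2}\ge c\min\{(n/T)^2,1\}.$$
The larger of the two lower bounds is at least half their sum, which proves (5). □
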